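# Exact Payoff Guarantees of Mean-Propagating Monte Carlo Tree Search Against an Adaptive Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous move Monte Carlo tree search (SM-MCTS) converges in self-play if its nodes propagate means and use a Hannan consistent selection function with guaranteed exploration. We ask what the search earns when it controls only one player and the other player adapts. Over zero-sum games with depth $D$, value $v$ and utilities in $[0,1]$, the worst-case long-run average payoff is exactly the $v$-quantile of a product of $D$ independent uniform variables. This holds for every Hannan consistent bandit selection function. The worst-case loss is $1/e$ at depth two and tends to $1$ with the depth. We also obtain exact formulas for the variant SM-MCTS-A and for the step size of V-learning, taken without its bonus and with suitably weighted selection. Finally, we show that no deterministic backup computed from the values a node has received can both converge in self-play with every such selection function and secure the value of the game with even one.

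## 1 Introduction

A Hannan consistent player of a repeated zero-sum matrix game has two assurances. If the opponent is also Hannan consistent, the empirical frequencies approach a Nash equilibrium. Whatever the opponent does, the average payoff is asymptotically at least the value. Lisý, Kovařík, Lanctot and Bošanský [1] carried the first assurance over to trees of matrix games. They placed a Hannan consistent selection function in every node and let each node send its parent the mean of the values it has received. Kovařík and Lisý [2] showed that convergence can fail if the last sample is sent instead, and proposed a second averaging variant, SM-MCTS-A. To our knowledge, it has not been asked how much of the second assurance these algorithms keep.

The closest results concern Markov games. V-learning [3] also runs one bandit algorithm per state, with the step size of [4]. Tian et al. [5] bound its regret with respect to the value. Their bound has a linear term for the original step size, so they enlarge the step size with the number of episodes $T$ and obtain regret $\tilde O(T^{2/3})$. An epoch-based variant is analyzed in [6]. Liu et al. [7] prove an $\Omega(T^{2/3})$ lower bound for that variant in two-step games and attain $\tilde O(\sqrt T)$ with a different algorithm. They identify the lag of running averages as the obstacle, and our opponents exploit the same lag. Paying a learner first and collecting later is also familiar from general-sum matrix games [8]. These works do not determine the size of the loss, and the lower bound of [7] concerns one algorithm.

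In this paper, we determine the loss exactly, at every depth and for all Hannan consistent selection functions at once. A single game and a single opponent hold all of them arbitrarily close to the worst-case payoff, and do so permanently. The opponent is adaptive and randomized, and the number of its actions depends on the required precision. The formula extends to a family of weighted means. For the step size of V-learning, the factor $(1+1/D)^{D-1}$ familiar from [4] turns out to be the exact worst-case ratio of value to payoff. We then consider arbitrary deterministic backups of received values, and prove that a convergence theorem as general as that of [1] always excludes the second assurance. As in [1], the results are asymptotic and the tree is assumed to be fully built.

## 2 Definitions and background

A game is a finite tree. In an inner state $h$, player 1 chooses a row $i$ and player 2 simultaneously chooses a column $j$, which leads to the child $h_{ij}$. A terminal state gives a utility $u\in[0,1]$ to player 1 and $1-u$ to player 2. Terminal states have *height* $0$, and the height of an inner state is one more than the largest height of its children. The *depth* $D$ is the height of the root. We write $v^h$ for the value of the subgame at $h$ and $v$ for the value at the root. For any sequence, $\bar x_n$ denotes the arithmetic mean of $x_1,\dots,x_n$.

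In round $n$ of a *bandit problem*, the environment chooses rewards $\rho(n)\in[0,1]^m$ and the player chooses an action $i_n$. The two choices are conditionally independent given the past. The player observes only $\rho_{i_n}(n)$. A *selection function* is an algorithm for this problem, defined for every $m$. It has *guaranteed exploration* [1] if two players using it in a matrix game almost surely choose each joint action infinitely often.

We use two facts from [9].

- **Martingale strong law.** Martingale differences $\zeta_t$ with $\sum_t \mathbf E\zeta_t^2/t^2<\infty$ satisfy $\bar\zeta_t\to0$ almost surely.
- **Conditional Borel–Cantelli lemma.** Adapted events almost surely occur infinitely often on the set where their conditional probabilities have an infinite sum.

## 3 Simultaneous move Monte Carlo Tree Search

Each iteration is one play from the root to a terminal state. Player 1 keeps a separate instance of a selection function in every inner state. In self-play, player 2 does the same. Otherwise player 2 is an *opponent*: any randomized rule that may depend on all earlier moves, but not on the simultaneous move of player 1. Let $u_t$ be the utility reached in iteration $t$, so that $\bar u_t$ is the average payoff.

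After the play, *reports* travel back to the root. A terminal state reports its utility. On its $n$-th visit, an inner state receives a report $x_n$ from its child, passes it to the selection function as the reward, and reports
$$y_n=B(x_1,\dots,x_n).$$
The *backup rule* $B$, called RetVal in [1], can be any function with values in $[0,1]$. We write $z_n$ for the terminal utility of the play in which the $n$-th visit occurred.

Each state thus faces a bandit problem, in which $\rho_i(n)$ is the report it would receive on its $n$-th visit after row $i$. Asymptotic statements about a state always refer to the event that it is visited infinitely often.

### 3.1 Weighted means

For $a\ge1$, the *$a$-mean* $y=M_ax$ is defined by
$$y_n=(1-\alpha_n)y_{n-1}+\alpha_nx_n,\qquad \alpha_n=\frac{a}{n+a-1}.$$
The case $a=1$ is the mean propagation of [1]. The case $a=D+1$ is the step size of V-learning [3]. That algorithm also adds a bonus tuned to the number of episodes, which we do not model.

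### 3.2 SM-MCTS-A

In the variant of [2], a state reports $\bar z_n$ instead. Terminal utilities are therefore averaged once, rather than once per level.

## 4 Formal analysis

The analysis separates what the root is told from what the player is paid. Hannan consistency keeps the reports above the value, while a deterministic inequality limits how far they can exceed the payoffs. We then construct an opponent that makes both bounds tight. The last subsection treats arbitrary backup rules. All proofs are in the appendix.

### 4.1 Notation and definitions

**Definition 4.1.** A selection function is *$a$-weighted $\epsilon$-Hannan consistent* ($\epsilon$-HC) if, in every bandit problem and for every action $i$, the $a$-mean of the sequence $\rho_i(n)-\rho_{i_n}(n)$ almost surely has limit superior at most $\epsilon$. We omit the weight when $a=1$, which is the definition in [1], and we omit $\epsilon$ when it is zero.

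Such functions exist for every $a$. For example, restart Exp3.P [10] in rounds $1,4,9,\dots$. Its regret in the $k$-th block is $O(\sqrt{k\log k})$ with probability $1-k^{-2}$, and the weights are asymptotically constant within a block.

**Definition 4.2.** The *guarantee* of an algorithm at depth $D$ and value $v$ is the largest $g$ such that $\liminf_t\bar u_t\ge g$ almost surely, in every game with this depth and value and against every opponent. The algorithm is *safe* if its guarantee is always at least $v$.

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. Put $\Pi_d=(U_1\cdots U_d)^{1/a}$, with $\Pi_0=1$, and let $\psi_d$ be the distribution function of $\Pi_d$. For $d\ge1$ and $s\ge0$, define
$$F_d(s)=\mathbf P(U_0\Pi_{d-1}\le s)=\mathbf E\min\{1,s/\Pi_{d-1}\}=\int_0^1\psi_{d-1}(s/w)\,dw. \tag{1}$$
Each $F_d$ is concave, maps $[0,1]$ increasingly onto itself, and equals $1$ beyond $1$. Its inverse is taken on $[0,1]$. Moreover,
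$$F_1(s)=\min\{1,s\},\qquad F_{d+1}(s)=\mathbf E\,F_d(s/\Pi_1)\ge F_d(s). \tag{2}$$

The next lemma collects properties of the $a$-mean. Its first part is an instance of the classical fact that Hausdorff means commute [11].

**Lemma 4.3.** Let $x$ be a real sequence and $y=M_ax$.

1. We have $a\bar x_n=y_n+(a-1)\bar y_n$ and $\bar y=M_a\bar x$.
2. For $d\ge1$, $(M_a^dx)_n=\mathbf E\,x_\kappa$, where $\kappa\in\{1,\dots,n\}$ is a random index whose law depends only on $a,d,n$. As $n\to\infty$, $\sup_s|\mathbf P(\kappa\le sn)-\psi_d(s)|\to0$.

By part 1, an $a$-weighted $\epsilon$-HC function is also $\epsilon$-HC.

### 4.2 Repeated matrix games with one-sided error

An opponent may keep some children from being visited, so their reports need not become accurate. This does no harm, because a bandit algorithm cannot react to rewards that it never sees.

**Lemma 4.4.** Let an $a$-weighted $\epsilon$-HC function face rewards $\rho(n)$. Let $\rho'(n)\in[0,1]^m$ be such that $(\rho(n),\rho'(n))$ is conditionally independent of $i_n$ given the past. Almost surely on the event that $\rho'_{i_n}(n)=\rho_{i_n}(n)$ for all $n$, the bound of Definition 4.1 holds for $\rho'$.

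This yields a one-sided version of Lemma 4.9 of [1].

**Lemma 4.5.** Let the selection function in $h$ be $a$-weighted $\epsilon$-HC, and let $(b_{ij})$ be a matrix with entries at most $1$ and value $b$. Suppose that, almost surely, the reports of each infinitely often visited child $h_{ij}$ have limit inferior at least $b_{ij}$. Then $\liminf_n(M_ax)_n\ge b-\epsilon$ in $h$ almost surely.

### 4.3 Reports and payoffs

Suppose that a state using the mean receives utility $1$ in the first $n/e$ of its $n$ visits and $0$ afterwards. Its payoffs average about $1/e$, but its reports average about $2/e$. The following lemma shows that this example and its iterates are extremal, however the tree branches.

**Lemma 4.6.** Let all inner states use the $a$-mean. In a state of height $d\ge1$,
$$\bar x_n\le F_d(\bar z_n)+o(1),$$
where the error term does not depend on the moves of the players.

A single such child need not deceive a good selection function, which can leave when the reports begin to fall. We therefore use many children at different stages of the example and choose among them at random. The expected report then stays high at all times.

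A *chain* of length $d$ is a path of $d$ inner states in which player 1 has one action. Player 2 has a choice only in the last state, between the utilities $0$ and $1$. A chain has value $0$. A *lure game* has a root with two rows, *exit* and *lure*, and $K$ columns. In every column, the lure leads to a separate chain and the exit leads to an arbitrary subgame.

**Lemma 4.7.** Let $D\ge2$, $\xi\in(0,1]$ and $0\le b<F_D(\xi)$. There are $K$, $\tau>0$ and an opponent's rule for the root and the chains with the following property. Consider a lure game whose $K$ chains have length $D-1$ and use the $a$-mean. Suppose that the selection function at the root is $\epsilon$-HC and that, almost surely, only finitely many reports received after the exit exceed $b$. Then almost surely
$$\limsup_t\bar u_t\le\xi+\epsilon/\tau .$$

### 4.4 Extensive-form games with simultaneous moves

These lemmas combine into the main result.

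**Theorem 4.8.** Let player 1 use SM-MCTS with the $a$-mean, $a\ge1$.

1. If the selection function is $a$-weighted $\epsilon$-HC, then in every game of depth $D$ and value $v$, against every opponent, almost surely
$$\liminf_t\bar u_t\ge F_D^{-1}\big(\max\{v-D\epsilon,0\}\big).$$
2. For all $D\ge2$, $v\in(0,1)$ and $\delta>0$, there are a game of depth $D$ and value $v$, an opponent and a constant $C$ such that, for every $\epsilon\ge0$ and every $\epsilon$-HC selection function, almost surely
$$\limsup_t\bar u_t\le F_D^{-1}(v)+\delta+C\epsilon .$$

Part 1 requires no exploration. In part 2, the opponent knows nothing about the selection function, and the bound holds at all sufficiently late times.

**Corollary 4.9.** Let $D\ge2$ and $v\in(0,1)$. With the $a$-mean and any $a$-weighted HC selection function, the guarantee is exactly $F_D^{-1}(v)$. In particular:

1. For $a=1$, the guarantee is the $v$-quantile of $U_1\cdots U_D$. The largest loss over all $v$ is
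$$L_D=e^{-\lambda}\sum_{k=1}^{D-1}\frac{\lambda^k}{k!},\qquad\lambda=((D-1)!)^{1/(D-1)}.$$
We have $L_2=1/e$ and $L_D\to1$.
2. The largest fraction of the value that is secured for all $v$ is $(1-1/a)^{D-1}$.
3. For $a=D+1$, the guarantee tends to $v/e$ as $D\to\infty$.

SM-MCTS-A averages only once, but it does not escape. There the exit can be devalued too, by running the same scheme one level lower. Let $f$ be the inverse of $s\mapsto s(1+\ln(1/s))$ on $[0,1]$, and let $f^{\circ k}$ be its $k$-th iterate.

**Theorem 4.10.** Let $D\ge2$ and $v\in(0,1)$. With any HC selection function, the guarantee of SM-MCTS-A is exactly $f^{\circ(D-1)}(v)$. For each $\delta>0$, one game and one opponent give $\limsup_t\bar u_t\le f^{\circ(D-1)}(v)+\delta$ almost surely for all these selection functions.

### 4.5 Arbitrary backup rules

We now allow any rule $B$, including nonlinear rules with unbounded memory. One property decides how the rule fails.

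**Definition 4.11.** A backup rule *inflates* if $\limsup_n(\bar y_n-\bar x_n)>0$ for some sequence $x$ of zeros and ones.

A rule that does not inflate must react quickly to a run of zeros, even if the run is negligible in the long term. Call a sequence of zeros and ones *admissible* if $\bar x_n\to1$ and $x_n=0$ whenever $n$ is a perfect square. Write $\ell_c(n)=|\{m\le n:y_m\le c\}|$.

**Lemma 4.12.** If $B$ does not inflate, there are $c\in[0,1)$ and an admissible sequence for which $\limsup_n\ell_c(n)/\sqrt n=\infty$.

A parent can linger on these low reports without incurring regret. This gives the second half of the following dichotomy.

**Theorem 4.13.** Let $B$ be any backup rule.

1. Suppose that $B$ inflates. There are a game of depth 2 and value $1/2$, an opponent and $\beta>0$ such that every HC selection function has $\liminf_t\bar u_t\le1/2-\beta$ almost surely.
2. Suppose that $B$ does not inflate. There are $c<1$, a game of depth 2 and value $1$ in which player 2 has no choices, and an HC selection function with guaranteed exploration, such that the following holds with probability at least $0.99$. Along a subsequence of iterations, the empirical frequency of the only optimal action at the root tends to $0$ and $\bar u_t\to c$.

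In case 2, the empirical frequencies do not approach an equilibrium. Propagating the last sample does not inflate, so case 2 extends the counterexample of [2] to a whole class of rules and to games with one decision maker. Like that counterexample, it uses an artificial selection function that follows a script and reverts to a standard algorithm if a check fails.

**Corollary 4.14.** If a backup rule makes SM-MCTS converge to equilibrium in self-play, almost surely in every game and with every HC selection function with guaranteed exploration, then it is safe with no HC selection function. Moreover, no backup rule is safe with all HC selection functions.

The safe learners of [5, 6] do not contradict this, since they design the selection and the value update together.

## 5 Numerical analysis

The table evaluates the guarantees for games of value $1/2$. Its entries are rounded values of the formulas above, not simulation results.

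| Variant | $D=2$ | $D=3$ | $D=4$ | $D=5$ | $D\to\infty$ |
|---|---|---|---|---|---|
| Mean, $a=1$ | 0.187 | 0.069 | 0.025 | 0.009 | 0 |
| SM-MCTS-A | 0.187 | 0.046 | 0.008 | 0.001 | 0 |
| Step size $a=D+1$ | 0.347 | 0.291 | 0.263 | 0.246 | 0.184 |

In an even game of depth five, mean propagation can be held below one percent of the available utility. At depths three to five, SM-MCTS-A is more vulnerable still, although it converges faster empirically in self-play [2].

## 6 Conclusion

We determined what averaging variants of SM-MCTS earn against an adaptive opponent in the worst case. The answer depends on the backup, the depth and the value, but not on the choice among consistent selection functions. Among deterministic backups of received values, every rule that makes all Hannan consistent, exploring selection functions converge can be exploited. Backups that also inspect the actions are outside this result. The exact guarantees for a fixed branching factor, and for opponents that do not adapt, remain open.

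## Appendix

**Proof of Lemma 4.3.** The recursion can be written as
$$ny_n-(n-1)y_{n-1}+(a-1)y_n=ax_n.$$
Summing it and dividing by $n$ gives $y_n+(a-1)\bar y_n=a\bar x_n$. Substituting $y_n=n\bar y_n-(n-1)\bar y_{n-1}$ gives $(n+a-1)\bar y_n=(n-1)\bar y_{n-1}+a\bar x_n$, which is the recursion for $M_a\bar x$.

For part 2, let $W_0=0$ and $W_n=\Gamma(n+a)/\Gamma(n)\sim n^a$. Since $1-\alpha_n=W_{n-1}/W_n$,
$$(M_ax)_n=\sum_{k\le n}\frac{W_k-W_{k-1}}{W_n}\,x_k .$$
Consider the Markov chain that moves from $n$ to $k$ with these probabilities, and let $\kappa$ be its position after $d$ steps from $n$. Then $(M_a^dx)_n=\mathbf Ex_\kappa$.

For $s\in(0,1]$ we have $W_{\lfloor sn\rfloor}/W_n\to s^a$. Hence the ratio of the new index to the old one converges in law to $U_1^{1/a}$, and the new index tends to infinity in probability. By the Markov property, the $d$ successive ratios converge jointly to independent copies of $U_1^{1/a}$. Thus $\kappa/n$ converges in law to $\Pi_d$. The convergence of the distribution functions is uniform because $\psi_d$ is continuous. ∎

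**Proof of Lemma 4.4.** Define a new environment that simulates the original one. It offers $\rho'(n)$ as long as all earlier received rewards have agreed with the original ones, and zeros afterwards. This is a bandit problem, so Definition 4.1 applies to it. With the same random numbers, the two runs coincide on the event in the statement. ∎

**Proof of Lemma 4.5.** Fix $\delta>0$ and $N$, and let $j_n$ be the column played on the $n$-th visit. Put $\rho'(n)=\rho(n)$ for $n\le N$, and
$$\rho'_i(n)=\max\{\rho_i(n),\,b_{ij_n}-\delta\}\qquad\text{for }n>N.$$
Each child is either visited finitely often or eventually reports at least $b_{ij}-\delta$. Almost surely, there is therefore an $N$ for which no received reward is changed. Lemma 4.4 applies simultaneously to all $N$. For such an $N$ and an optimal row strategy $\sigma$ of $(b_{ij})$,
$$(M_ax)_n\ge\sum_i\sigma_i(M_a\rho'_i)_n-\epsilon-o(1)\ge b-\delta-\epsilon-o(1),$$
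because the weight of the first $N$ rounds vanishes. Let $\delta\to0$ along a sequence. ∎

**Proof of Lemma 4.6.** We prove the claim by induction on the height $d$, together with
$$\bar y_n\le F_{d+1}(\bar z_n)+o(1). \tag{3}$$
Terminal states satisfy (3) with $d=0$. Let $h$ have height $d\ge1$, and suppose that its first $n$ visits include $n_g$ visits to the child $g$. By (3) for the children, the inequality in (2) and concavity,
$$n\bar x_n=\sum_g n_g\bar y^{\,g}_{n_g}\le\sum_g n_gF_d(\bar z^{\,g}_{n_g})+o(n)\le nF_d(\bar z_n)+o(n).$$
This is the claim.

To prove (3), use Lemma 4.3 to write $\bar y_n=\mathbf E\,\bar x_\kappa$, where the expectation is over the one-step index $\kappa$ only. Utilities are nonnegative, so $\bar z_\kappa\le\bar z_n\,n/\kappa$. Since $\kappa\to\infty$ in probability,
$$\bar y_n\le\mathbf E\,F_d\big(\bar z_n\,n/\kappa\big)+o(1).$$
The function $s\mapsto F_d(\bar z_n/s)$ is monotone with values in $[0,1]$. Replacing $\kappa/n$ by $\Pi_1$ therefore changes the expectation by at most the uniform distance between their distribution functions. This distance tends to zero, and (2) gives (3). ∎

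**Proof of Lemma 4.7.** Write $\psi=\psi_{D-1}$.

*Parameters.* Choose a large integer $k$, $p=\lfloor\xi k\rfloor\ge1$ and $\tau>0$ such that $F_D(p/k)-3/k\ge b+2\tau$. The integrand in (1) is nonincreasing and at most $1$, so
$$\frac1k\sum_{j=2}^k\psi(p/j)\ge F_D(p/k)-\frac2k .$$
For $\eta>0$ and $K>k$, let $\theta=k(1+\eta)^k/((1+\eta)^K-1)$. The function $\psi$ is continuous and $\psi(0)=0$. We can therefore choose first $\eta$ small and then $K$ large so that
$$\frac1k\sum_{j=2}^k\left[\psi\!\left(\frac{p}{\theta+j(1+\eta)^k}\right)-\psi(\theta)\right]\ge b+2\tau. \tag{4}$$

*The opponent.* Divide the iterations into epochs $r=0,1,\dots$. Epoch $r$ ends when the lure has been chosen $\lceil k(1+\eta)^r\rceil$ times within it. In each iteration of epoch $r$, the opponent draws a *stage* $j$ uniformly from $\{1,\dots,k\}$ and plays the column $(r-j)\bmod K$. If the play enters the chain, the opponent pays $1$ for $j\le p$ and $0$ otherwise. Each column thus passes through the stages $1,\dots,k$ in consecutive epochs, which we call a *life*. It begins a new life every $K$ epochs.

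*All epochs end.* We may assume $\epsilon<\tau$, since the claim is otherwise trivial. Then $\epsilon<1-b$. Suppose that the lure is never chosen after iteration $N$. Changing its later rewards to $1$ changes no received reward, and makes the limiting average regret at least $1-b$. By Lemma 4.4, this event has probability zero for every $N$.

The stages drawn in the iterations where the lure is chosen are independent and uniform, since each draw is independent of the simultaneous row. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every stage receives $(1+o(1))(1+\eta)^r$ visits in epoch $r$. The average utility over these iterations tends to $p/k\le\xi$.

*The lure looks good.* Consider any iteration of a late epoch $r$ and the chain at a stage $j\ge2$. Put $q=(1+\eta)^{r-j+1}$. Let $P$ count the visits in its previous lives, and let $n$ be the index that its next visit would have. Summing over the previous lives and over the stages of the current one gives
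$$P\le q(\theta+o(1)),\qquad q(1-o(1))\le n\le q\big(\theta+j(1+\eta)^k+o(1)\big).$$
The next report would be $(M_a^{D-1}z)_n$, where $z$ lists the utilities paid in this chain.

If $j\le p$, then $z=1$ on $(P,n]$. If $j>p$, then $z=1$ on $(P,P+Q]$, where $Q\ge q(p-o(1))$ counts the visits in the first $p$ stages. In both cases, Lemma 4.3 shows that the report is at least the $j$-th bracket of (4), up to $o(1)$. The report at stage $1$ is nonnegative. Hence the conditional expectation $\mu_t$ of $\rho_{\rm lure}(t)$ given the past is eventually at least $b+\tau$.

*The player takes the lure.* Let $E_t$ count the exits up to iteration $t$. The variables $\mathbf 1\{i_t=\text{exit}\}(\rho_{\rm lure}(t)-\mu_t)$ are bounded martingale differences. The cumulative regret with respect to the lure is therefore
$$\sum_{s\le t}\mathbf 1\{i_s=\text{exit}\}\big(\rho_{\rm lure}(s)-\rho_{\rm exit}(s)\big)\ge\tau E_t-o(t).$$
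It follows that $\limsup E_t/t\le\epsilon/\tau$. An exit pays at most $1$, and the other iterations pay $p/k\le\xi$ on average. ∎

**Proof of Theorem 4.8.** For part 1, induction with Lemma 4.5 and $b_{ij}=v^{h_{ij}}-(d-1)\epsilon$ gives $\liminf y_n\ge v^h-d\epsilon$ in each state $h$ of height $d$. At the root, Lemma 4.3 then gives $\liminf\bar x_t\ge v-D\epsilon$. There $\bar z_t=\bar u_t$, so Lemma 4.6 gives $\liminf F_D(\bar u_t)\ge v-D\epsilon$.

For part 2, apply Lemma 4.7 with $b=v$ and $\xi=\min\{1,F_D^{-1}(v)+\delta\}$. Let every exit lead to a terminal state with utility $v$. The chains have value $0$, so the game has value $v$, and its depth is $D$. Take $C=1/\tau$. ∎

**Proof of Corollary 4.9.** The guarantee follows from Theorem 4.8 with $\epsilon=0$ and $\delta\to0$.

For $a=1$, the variable $-\ln(U_0\Pi_{D-1})$ is a sum of $D$ independent standard exponential variables. Thus
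$$F_D(e^{-\lambda})=e^{-\lambda}\sum_{k=0}^{D-1}\frac{\lambda^k}{k!},\qquad F_D'(e^{-\lambda})=\frac{\lambda^{D-1}}{(D-1)!}.$$
The concave function $F_D(s)-s$ is largest where $F_D'=1$, which gives $L_D$. Since $F_D(s)\to1$ for each $s>0$, we have $L_D\to1$.

By (1), $F_D(s)/s$ increases to $\mathbf E[1/\Pi_{D-1}]=(1-1/a)^{-(D-1)}$ as $s\downarrow0$, where the limit is infinite for $a=1$. This proves part 2.

For $a=D+1$, the law of large numbers gives $\Pi_{D-1}\to1/e$ in probability. Hence $F_D(s)\to\min\{1,es\}$, which proves part 3. ∎

**Proof of Theorem 4.10.** Take $a=1$, so that $f=F_2^{-1}$ is increasing and convex.

We first show that $\liminf\bar z_n\ge f^{\circ(d-1)}(v^h)$ in every state $h$ of height at most $d$. For $d=1$, this is Lemma 4.5. For $d\ge2$, put $\phi=f^{\circ(d-2)}$, which is increasing and convex. By Jensen's inequality applied to an optimal row strategy, the matrix $(\phi(v^{h_{ij}}))$ has value at least $\phi(v^h)$. The induction hypothesis and Lemma 4.5 give $\liminf\bar x_n\ge\phi(v^h)$.

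A child with $m$ visits and total utility $S$ has sent reports whose sum is at most
$$\sum_{l=1}^m\min\{1,S/l\}\le\int_0^m\min\{1,S/w\}\,dw=mF_2(S/m).$$
Summing over the children and using concavity gives $\bar x_n\le F_2(\bar z_n)$. Therefore $\liminf\bar z_n\ge f(\phi(v^h))$, which completes the induction.

The games are also constructed by induction. For $D=1$, take a single joint action with utility $v$. For $D\ge2$, put $\xi=\min\{1,f^{\circ(D-1)}(v)+\delta\}$ and choose $b$ with
$$f^{\circ(D-2)}(v)<b<F_2(\xi).$$
By induction, there are a game $G$ of depth $D-1$ and value $v$, and an opponent, with $\limsup\bar u_t<b$ for every HC selection function.

Take the lure game of Lemma 4.7 with chains of length one. In these chains, SM-MCTS-A reports the $1$-mean. Let each exit lead to its own copy of $G$, in which player 2 runs a separate copy of that opponent. Counted by its own visits, each copy evolves as $G$ does in isolation. Almost surely, it sends only finitely many reports above $b$. Lemma 4.7 gives $\limsup\bar u_t\le\xi$, and the game has depth $D$ and value $v$. ∎

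**Proof of Lemma 4.12.** Suppose that $\ell_c(n)=O(\sqrt n)$ for all $c<1$ and all admissible sequences. Then $\bar y_n\to1$ for every admissible sequence.

Let the *background* be the sequence that is $0$ at the perfect squares and $1$ elsewhere. A *$k$-cycle* extends a finite sequence that vanishes at the squares in two steps.

1. Follow the background until the length $n$ is a multiple of $k$, $n\ge k^4$, and $\bar x_n,\bar y_n\ge1-1/(10k)$. This eventually happens, because following the background forever gives an admissible sequence.
2. Append a block of $n/k$ zeros.

The cycle *succeeds* if at least half of the reports in this block are at most $1/2$. If it fails, then at its end $N=n+n/k\le2n$ we have
$$\bar y_N-\bar x_N\ge\frac1N\left(\frac n{4k}-\frac n{10k}\right)\ge\frac3{40k}.$$
Since $B$ does not inflate, repeated $k$-cycles cannot all fail.

Run $1$-cycles until one succeeds, then $2$-cycles until one succeeds, and so on. Between the start of the block of a $k$-cycle and the start of the next block, the number of zeros up to position $m$ is at most $2m/k+\sqrt m$. The resulting sequence is therefore admissible. At the end of the successful $k$-cycle,
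$$\frac{\ell_{1/2}(N)}{\sqrt N}\ge\frac{n/(2k)}{\sqrt{2n}}\ge\frac{k}{2\sqrt2}.$$
This is unbounded in $k$, contrary to the assumption. ∎

**Proof of Theorem 4.13, part 1.** Let $x$ be a sequence of zeros and ones with $\limsup(\bar y_n-\bar x_n)=6\beta>0$. Then $\beta\le1/6$.

The root has two rows and three columns. The exit pays $1/2$ in every column. The lure leads, according to the column, to a chain $g$ of length one, to utility $0$, or to utility $1$. The value is $1/2$.

In $g$, the opponent pays $x_1,x_2,\dots$ in turn, so it knows the next report $y$ of $g$. At the root, it plays the three columns with probabilities
$$\tfrac13,\qquad\tfrac16-\beta+\tfrac y3,\qquad\tfrac12+\beta-\tfrac y3 .$$
The conditional expectation of the lure's reward is always $1/2+\beta$. As in the last step of the proof of Lemma 4.7, an HC function exits only $o(t)$ times.

By the martingale strong law, the rewards received at the root sum to $(1/2+\beta)t+o(t)$, and $g$ is visited $n(t)=t/3+o(t)$ times. Rewards and utilities differ only on the visits to $g$, so
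$$\bar u_t=\tfrac12+\beta-\tfrac13\big(\bar y_{n(t)}-\bar x_{n(t)}\big)+o(1).$$
The count $n(t)$ passes through every positive integer. Hence $\liminf\bar u_t=1/2-\beta$. ∎

**Proof of Theorem 4.13, part 2.** Take $c$ and $x$ from Lemma 4.12, and let $y$ be the corresponding reports. Player 1 has three actions at the root. Actions $1$ and $2$ end the game with utility $c$. Action $3$ leads to a state with two actions, labelled $0$ and $1$, whose utilities equal their labels. The value is $1$.

*The selection function.* Let $A_0$ choose uniformly with probability $t^{-1/2}$ in round $t$, and run a fixed HC algorithm on the remaining rounds. The number of uniform rounds is almost surely $(2+o(1))\sqrt t$, so $A_0$ is HC. It remains HC when started at a stopping time with the round counter $t$ retained. Our function $A$ equals $A_0$ unless there are two or three actions.

With two actions, $A$ plays $x_t$ in round $t$ as long as every reward has equalled the label of the chosen action. After a mismatch, it switches to $A_0$ for good. If it never switches, its average reward tends to $1$. It is thus HC in either case.

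With three actions, consider the following policy $R$. In round $t$, it *explores* uniformly with probability $t^{-1/2}$. Otherwise, having chosen action $3$ exactly $n$ times, it chooses action $3$ if $y_{n+1}>c$ and action $1$ if not. Put $\hat\rho_i(t)=3\sqrt t\,\rho_i(t)$ if round $t$ explores action $i$, and $\hat\rho_i(t)=0$ otherwise. Define
$$\hat r(t)=\frac1t\Big(\max_i\sum_{s\le t}\hat\rho_i(s)-\sum_{s\le t}\rho_{i_s}(s)\Big).$$
The estimates are conditionally unbiased, with second moments at most $3\sqrt t$. By the martingale strong law, in every bandit problem $\hat r(t)$ differs from the true average regret of $R$ by $o(1)$ almost surely.

Run $R$ at the root of our game. The lower state follows its script forever, so it reports $y_1,y_2,\dots$. Outside the exploring rounds, $R$ therefore chooses an action with the largest current reward. Hence $\limsup\hat r(t)\le0$ almost surely. Choose $T_1<T_2<\cdots$ such that
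$$\mathbf P\Big(\sup_{t\ge T_k}\hat r(t)>1/k\Big)\le2^{-k}/100 .$$
Let $\delta_t=1/k$ for $T_k\le t<T_{k+1}$, and $\delta_t=\infty$ for $t<T_1$.

With three actions, $A$ follows $R$ until $\hat r(t)>\delta_t$ and then switches to $A_0$ for good. In any bandit problem, either it switches or its average regret is at most $\delta_t+o(1)$. So $A$ is HC. In our game, it never switches with probability at least $0.99$.

*Guaranteed exploration.* Let both players of a matrix game use $A$. A player with $m$ actions who does not follow the two-action script forever eventually gives every action probability at least $t^{-1/2}/m$. The two players cannot both follow the script forever, because their rewards sum to $1$.

If neither does, every joint action eventually has conditional probability at least a constant times $1/t$. If one does, that player chooses $0$ at all squares and $1$ on a set of density one, and $\sum t^{-1/2}$ diverges over both sets. In each case, the conditional Borel–Cantelli lemma shows that every joint action occurs infinitely often.

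*Failure of convergence.* Consider the event that $A$ never switches in our game. Almost surely, exploration selects action $3$ infinitely often. Let $t_n$ be the iteration of its $n$-th selection. A report $y_m\le c$ can be collected only in an exploring round, so $\ell_c(n)\le3\sqrt{t_n}$ for all large $n$. Therefore
$$\liminf_n\frac n{t_n}\le\liminf_n\frac{9n}{\ell_c(n)^2}=0 .$$
Along a subsequence, the frequency of action $3$ tends to $0$. All other iterations pay $c$, so $\bar u_t\to c$ along it. ∎

**Proof of Corollary 4.14.** In the game of Theorem 4.13, part 2, player 2 has no choices, so self-play is the same as play against any opponent. A rule that does not inflate therefore fails both to converge and to be safe with the selection function constructed there. By part 1, a rule that inflates is safe with no HC selection function. ∎
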